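# Cooperative Data Exchange with Unreliable Clients: Short Proofs for Randomly Distributed Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $K$ packets are spread at random over $N$ clients that share a broadcast channel, and that the transmissions of $M$ unidentified clients may be erased. Every reliable client must learn all that the reliable clients jointly hold. For fixed $N\ge M+2$, and packets divisible into $N-M-1$ chunks, Heidarzadeh and Sprintson gave two closed-form transmission schedules. With probability tending to $1$ as $K\to\infty$, one is within $\epsilon K$ of optimal for any fixed $\epsilon>0$, and the other, for $M=1$, is exactly optimal. We give short, self-contained proofs of both theorems. Each rests on one identity for the slack of a constraint. For $M=1$, this slack is the distance from a median to an interval, which yields both feasibility and optimality.

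## I. Introduction

In *cooperative data exchange*, each of $N$ clients starts with part of a set of $K$ packets. The clients broadcast coded packets until all of them know the whole set, and the cost is the total number of transmissions.

Heidarzadeh and Sprintson [1] introduced a variant in which $M$ clients are unreliable, for instance because they may leave during the session. Their identity is not known in advance, and anything they send may be lost. The goal becomes *robust recovery*: every packet held by some reliable client must reach all reliable clients. For randomly distributed packets and $K\to\infty$, the main theorems of [1] solve this problem approximately for general $M$ and exactly for $M=1$. This paper gives simpler proofs of these theorems, for the same schedules and under the same hypotheses.

### A. Related Work

When all clients are reliable, bounds on the cost were given in [2], and efficient algorithms are known [3], [4]. Courtade, Xie and Wesel [5] found a closed form for randomly distributed packets (see also [3]). Their method is to solve the cut-set constraints for the largest sets of senders, and then to show that the other constraints hold with high probability. Closed forms were later obtained for further variants, such as successive omniscience (see [6] and its references).

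The only earlier proof that we know of for the two theorems is the one in [1]. It follows the method of [5] through seventeen lemmas, two over-constrained linear programs and three dual programs. One dual solution is built recursively, and another is built in four parity cases.

### B. Our Contributions

We compute the slack of the largest constraints directly, in (11) and (14). These identities remove the over-constrained programs and the lemmas that compare them with the original one. For the lower bounds, we add up the $N$ cyclic shifts of a single constraint. This replaces both the recursion and the parity cases.

The schedules are those of [1], as is the use of $N$ equally weighted constraints for the lower bound. The decomposition (12) is a special case of [1, Eq. (24)]. Our one lemma adapts the law-of-large-numbers and convexity argument for $M=0$ [3], [5], and its inequality also appears in [1] and [6, Lemma 2]. Writing numbers as a threshold plus an excess is a standard device [7]. Pairing points across a median is the classical way to show that the median minimizes total absolute deviation.

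## II. Problem Setup and Definitions

Fix integers $M\ge0$ and $N\ge M+2$, and put $P=N-M-1$. We write $[n]=\{1,\dots,n\}$, $y^+=\max(y,0)$ and $r(S)=\sum_{i\in S}r_i$.

Client $i\in[N]$ holds a subset $X_i$ of a set $X$ of $K$ packets, and all clients know who holds which packets. We assume the *random packet distribution* of [1], [3], with a fixed parameter $0<\alpha<1$. Packets are placed independently of one another. Each is given to each client independently with probability $\alpha$, conditioned on its having at least one holder. "With high probability" (w.h.p.) means with probability tending to $1$ as $K\to\infty$.

If $I$ is the set of unreliable clients, then a client $i\notin I$ needs the packets in
$$
\overline X_{i,I}=\Big(\bigcup_{j\notin I}X_j\Big)\setminus X_i .
$$
Robust recovery requires these demands to be met for every $I$ of size $M$, whichever transmissions from $I$ are erased.

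Each packet consists of $P$ chunks, which are elements of a sufficiently large finite field $\mathbb F$. A *schedule* assigns to each client $i$ a nonnegative multiple $r_i$ of $1/P$, depending on $\{X_j\}$. Client $i$ then broadcasts $Pr_i$ coded chunks.

**Definition 1.** A schedule is an *exact solution* if w.h.p. it permits robust recovery and its total $r([N])$ is the minimum possible.

**Definition 2.** A schedule is an *approximate solution* if, for every $\epsilon>0$, w.h.p. it permits robust recovery and its total exceeds the minimum by at most $\epsilon K$.

## III. Main Results

For disjoint $S,I\subseteq[N]$ with $1\le|S|\le P$ and $|I|=M$, let
$$
D(S,I)=\bigcap_{i\notin S\cup I}\overline X_{i,I},\qquad 
f(S)=\max_{I\subseteq[N]\setminus S,\ |I|=M}|D(S,I)| .
\tag{1}
$$
Thus $D(S,I)$ consists of the packets that have a holder in $S$ and no holder outside $S\cup I$. The linear program (LP) of [1] is
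$$
\text{minimize } r([N])\quad\text{subject to}\quad r(S)\ge f(S),\quad 1\le|S|\le P.
\tag{2}
$$
Let $r^*$ be its optimal value over real vectors. The constraints with $|S|=1$ force $r_i\ge0$.

**Theorem 1 (Robust Recovery).** *If $|\mathbb F|>(N-M)\binom NM$, then a schedule permits robust recovery for a given instance if and only if it satisfies the constraints of (2).*

A version of this fact is stated without proof in [1]. It serves only to interpret the LP, and we prove it in Section IV-C for completeness.

An exact or approximate solution *to LP (2)* is a vector that w.h.p. satisfies the constraints and has total equal to $r^*$, or at most $r^*+\epsilon K$ for each fixed $\epsilon>0$, respectively. The entries of both vectors below are multiples of $1/P$. By Theorem 1, they are therefore also solutions in the sense of Section II.

Write $N=(M+1)(Q+1)-R$ with $0\le R\le M$. Then $Q\ge1$ and $P=(M+1)Q-R\ge Q$. Define
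$$
k_j=\max\{f(S):|S|=P,\ [j-1]\subseteq S\},\qquad 1\le j\le P+1 .
\tag{3}
$$
The families in (3) shrink as $j$ grows. Hence the ordering $k_1\ge\dots\ge k_{P+1}$ assumed in [1] holds under any labeling of the clients.

**Theorem 2 (Approximate Solution; [1, Theorem 3]).** *Under the random packet distribution, an approximate solution to LP (2) is*
$$
\tilde r_i=\begin{cases}\rho-k_i,& i\le Q,\\ \rho-k_{Q+1},& i>Q,\end{cases}
\qquad\text{where}\quad 
P\rho=\sum_{i=1}^{Q}k_i+(P-Q+1)k_{Q+1}.
\tag{4}
$$
*Its total is*
$$
\tilde r([N])=\frac{N-P}{P}\sum_{i=1}^{Q}k_i+\frac{N+Q(P-N)}{P}\,k_{Q+1}.
\tag{5}
$$

*Proof.* See Section IV-A. ∎

For $M=1$, let $k_{i,j}=|\overline X_{i,\{j\}}|$ for $i\ne j$, and put $h=N-Q=\lfloor N/2\rfloor+1$. Note that $1<h<N$.

**Theorem 3 (Exact Solution; [1, Theorem 4]).** *Let $M=1$. Label the clients so that $k_{i,j}\ge k_{j,i}$ whenever $i<j$, which is always possible. Under the random packet distribution, an exact solution to LP (2) is*
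$$
\tilde r_i=\begin{cases}\rho-k_{i,N}-k_{1,h},& i\le h,\\ \rho-k_{h,N}-k_{1,i},& i>h,\end{cases}
\tag{6}
$$
*where*
$$
P\rho=\sum_{i=1}^{h-1}k_{i,N}+Qk_{h,N}+\sum_{i=h+1}^{N-1}k_{1,i}+(h-1)k_{1,h}.
\tag{7}
$$
*Its total is given by*
$$
P\,\tilde r([N])=(2-P)k_{1,N}+2\sum_{i=2}^{h-1}k_{i,N}+Rk_{h,N}+2\sum_{i=h+1}^{N-1}k_{1,i}+(2-R)k_{1,h}.
\tag{8}
$$

*Proof.* See Section IV-B. ∎

## IV. Proofs

We write $o(K)$ for a random quantity whose ratio to $K$ tends to $0$ in probability. Put $q=1-\alpha$ and
$$
z_V=\frac{q^{P+1}}{1-q^N}\,\big(q^{-V}-1\big).
$$

**Lemma 1.** *Simultaneously for all $S$ with $1\le|S|\le P$,*
$$
f(S)=Kz_{|S|}+o(K).
\tag{9}
$$
*If $r_i=Kz_P/P+o(K)$ for all $i$, then w.h.p. $r$ satisfies every constraint of (2) with $|S|<P$.*

*Proof.* Let $V=|S|$. There are $P+1-V$ clients outside $S\cup I$, so a packet lies in $D(S,I)$ with probability $q^{P+1-V}(1-q^V)/(1-q^N)=z_V$. The number of pairs $(S,I)$ is fixed, so the law of large numbers gives $\max_S|f(S)-Kz_{|S|}|=o(K)$. This maximum is unchanged by relabeling, so (9) holds even if the labels depend on the instance.

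The function $V\mapsto z_V$ is strictly convex and vanishes at $0$. Hence $z_V<Vz_P/P$ for $0<V<P$, and $r(S)-f(S)=K(Vz_P/P-z_V)+o(K)$ is positive w.h.p. ∎

For the lower bounds, take any set $S$ of size $P$, and let $S+\ell$ be its shift by $\ell$ modulo $N$. Each client lies in $S+\ell$ for exactly $P$ values of $\ell\in[N]$. Adding these $N$ constraints gives
$$
Pr^*\ \ge\ \sum_{\ell=1}^{N}f(S+\ell).
\tag{10}
$$

### A. Proof of Theorem 2

*Feasibility.* Put $t=k_{Q+1}$. Let $e_i=k_i-t\ge0$ for $i\le Q$, and $e_i=0$ for $i>Q$. Then (4) reads $\tilde r_i=\rho-t-e_i$ and $P(\rho-t)=t+\sum_i e_i$. So for $|S|=P$,
$$
\tilde r(S)-f(S)=t+\sum_{i\notin S}e_i-f(S).
\tag{11}
$$
Let $j$ be the least index outside $S$. By (3) and the ordering of the $k_j$, we have $f(S)\le k_j\le t+e_j$. Hence (11) is nonnegative.

By (9), every $k_j$ equals $Kz_P+o(K)$. The coefficients of $P\rho$ in (4) sum to $P+1$, so $\tilde r_i=Kz_P/P+o(K)$. By Lemma 1, the constraints with $|S|<P$ hold w.h.p.

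*Near-optimality.* By (10) and (9),
$$
r^*\ge NKz_P/P+o(K)=\tilde r([N])+o(K).
$$
Finally, summing (4) over $i$ gives (5). ∎

### B. Proof of Theorem 3

Let $a_i=|X\setminus X_i|$, let $u_i$ be the number of packets held by client $i$ alone, and put $w_i=a_i+u_i$. When $j$ is unreliable, client $i$ needs every packet that it lacks, except those held by $j$ alone. Therefore
$$
k_{i,j}=a_i-u_j=w_i-u_i-u_j .
\tag{12}
$$
In particular, $k_{i,j}-k_{j,i}=w_i-w_j$. So the required labeling is just the sorting $w_1\ge\dots\ge w_N$, and $w_h$ is a median. The sets of size $P$ are $S_{i,j}=[N]\setminus\{i,j\}$ with $i<j$, and $f(S_{i,j})=\max(k_{i,j},k_{j,i})=k_{i,j}$.

*The slack identity.* Put $c=\rho-a_1+u_h+u_N$. By (12), the two lines of (6) are $c+u_i-w_i$ and $c+u_i-w_h$. That is,
$$
\tilde r_i=c+u_i-\max(w_i,w_h).
\tag{13}
$$
We claim that, for all $i<j$,
$$
\boxed{\ \tilde r(S_{i,j})-k_{i,j}=(w_h-w_i)^+ +(w_j-w_h)^+ .\ }
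\tag{14}
$$
The left side is $\tilde r([N])-\tilde r_i-\tilde r_j-k_{i,j}$. By (12) and (13), it equals the right side plus the constant $\tilde r([N])-2c+w_h$. So it suffices to check (14) for one pair. For $(i,j)=(1,N)$ the right side is zero, and (6) and (7) give
$$
\tilde r(S_{1,N})=P\rho-\sum_{i=2}^{h}k_{i,N}-(h-1)k_{1,h}-(Q-1)k_{h,N}-\sum_{i=h+1}^{N-1}k_{1,i}=k_{1,N}.
$$
This proves (14). Its right side is the distance from $w_h$ to the interval $[w_j,w_i]$.

*Feasibility.* By (14), all constraints with $|S|=P$ hold. By (9), $k_{i,j}=Kz_P+o(K)$ for $i<j$. The coefficients in (7) sum to $2N-3=2P+1$, so $\tilde r_i=Kz_P/P+o(K)$. By Lemma 1, the remaining constraints hold w.h.p.

*Optimality.* Every cyclic shift of $S_{1,h}$ is a set $S_{i,j}$ with $j-i\in\{\lfloor N/2\rfloor,\lceil N/2\rceil\}$. Such a pair has $i\le h\le j$, so its slack (14) is zero. Hence (10) gives
$$
Pr^*\ \ge\ \sum_{\ell=1}^N f(S_{1,h}+\ell)=\sum_{\ell=1}^N\tilde r(S_{1,h}+\ell)=P\,\tilde r([N]).
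$$
Thus $\tilde r$ is optimal whenever it is feasible.

*The total.* We have
$$
\tilde r([N])=k_{1,N}+\tilde r_1+\tilde r_N=2\rho-k_{1,N}-k_{1,h}-k_{h,N}.
$$
Multiply by $P$ and substitute (7). Since $2Q-P=R$ and $2(h-1)-P=2-R$, this gives (8). ∎

### C. Proof of Theorem 1

This is the usual cut-set bound, combined with the algebraic method of network coding [8]. It is not used in Sections IV-A and IV-B.

*Necessity.* Fix $S$ and $I$. Erase everything sent by $I$, and fix the values of all packets outside $D(S,I)$. The clients outside $S\cup I$, of whom there is at least one, hold no packet of $D(S,I)$. Everything they send or hear is therefore determined by the $Pr(S)$ chunks sent by $S$. They must distinguish $|\mathbb F|^{P|D(S,I)|}$ possibilities, so $r(S)\ge|D(S,I)|$.

*Sufficiency.* Let each transmission be a linear combination of the sender's own chunks, with distinct indeterminates as coefficients. Fix $I$ and $i\notin I$. After removing the chunks it knows, client $i$ has a linear system whose unknowns are the chunks of $\overline X_{i,I}$. There is one equation for each transmission of another reliable client.

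Given a nonempty set $U$ of unknowns, let $S$ be the set of reliable clients that hold a member of $U$. Then $1\le|S|\le P$, and every member of $U$ is a chunk of a packet in $D(S,I)$. Hence $|U|\le Pf(S)\le Pr(S)$, and $Pr(S)$ is the number of equations that involve $U$.

Hall's theorem [9] says that a bipartite graph has a matching covering one side if every subset of that side has at least as many neighbors as elements. So the unknowns can be matched to distinct equations that involve them. The corresponding square minor is a nonzero polynomial, of degree at most one in each indeterminate.

The product of these minors over all $(N-M)\binom NM$ pairs $(i,I)$ is nonzero and has degree less than $|\mathbb F|$ in each indeterminate. It is therefore nonzero at some choice of coefficients in $\mathbb F$. With that choice, the equations received by each reliable client determine all the chunks it needs. The client need not know $I$, since any further equations that it receives are also correct. ∎

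## References

[1] A. Heidarzadeh and A. Sprintson, "Cooperative data exchange with unreliable clients," arXiv:1508.03871, 2015.

[2] S. El Rouayheb, A. Sprintson, and P. Sadeghi, "On coding for cooperative data exchange," arXiv:1002.1465, 2010.

[3] T. A. Courtade and R. D. Wesel, "Coded cooperative data exchange in multihop networks," *IEEE Trans. Inf. Theory*, vol. 60, no. 2, pp. 1136–1158, 2014.

[4] N. Milosavljevic, S. Pawar, S. El Rouayheb, M. Gastpar, and K. Ramchandran, "Efficient algorithms for the data exchange problem," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, pp. 1878–1896, 2016.

[5] T. A. Courtade, B. Xie, and R. D. Wesel, "Optimal exchange of packets for universal recovery in broadcast networks," in *Proc. MILCOM*, 2010.

[6] A. Heidarzadeh and A. Sprintson, "Successive local and successive global omniscience," arXiv:1702.01773, 2017.

[7] W. Ogryczak and A. Tamir, "Minimizing the sum of the $k$ largest functions in linear time," *Inf. Process. Lett.*, vol. 85, no. 3, pp. 117–122, 2003.

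[8] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, no. 5, pp. 782–795, 2003.

[9] P. Hall, "On representatives of subsets," *J. London Math. Soc.*, vol. 10, pp. 26–30, 1935.
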